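# Optimal Exact Learning of Finite Unions of Graph Patterns from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph pattern is a labeled graph in which some edges are variables that can be replaced independently by graphs. Okada, Matsumoto, Uchida, Suzuki and Shoudai learn a union of $m$ such patterns with $m+1$ equivalence queries and $O(mn^2)$ restricted subset queries, where $n$ is the largest size of a counterexample. We reduce the second number to $O(ms\log(2n/s))$, where $s\le n$ bounds the size of the patterns, and prove that both numbers are optimal. This holds for trees and two-terminal series parallel graphs, and also for planar graphs, a case they left open. For the other classes to which their argument applies, we obtain $O(mn)$. We then replace subset queries by membership queries, still with $m+1$ equivalence queries. Finally, we show that neither the assumption on edge labels nor the assumption on the graph class can simply be dropped.

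## 1 Introduction

Web documents, circuits and molecules are naturally stored as graphs, and a collection of such data often follows a few common forms. A linear graph pattern describes one form. Its constant edges must occur as they are, and each of its variables stands for an arbitrary subgraph. We study the learning of finite unions of such patterns in Angluin's exact learning model [1].

Okada et al. [12] considered graph classes generated by *simple* Formal Graph System (FGS) programs. Their examples are ordered, unordered and mixed trees, and two-terminal series parallel (TTSP) graphs. Over an infinite alphabet of edge labels, their main theorem identifies a union of $m$ patterns with $m+1$ equivalence queries and $m(n+rn^2)$ restricted subset queries. Here $n$ is the largest number of edges of a counterexample and $r$ is the number of rules. They left open classes such as planar graphs.

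We improve this theorem in three ways. Let $s\le n$ bound the sizes of the target patterns.

1. **Fewer queries.** For trees and TTSP graphs, $O(ms\log(2n/s))$ restricted subset queries suffice. This is always $O(mn)$, and it is logarithmic in $n$ for patterns of fixed size (Theorem 1).
2. **More classes.** The same bound holds for planar graphs, and for every class closed under topological minors (Corollary 1).
3. **Weaker queries.** Membership queries suffice, with the same bound in expectation, or with $O(m^2)$ further queries deterministically (Theorem 2).

In every case the learner asks at most $m+1$ equivalence queries and knows none of $m,s,n$. Theorem 3 gives matching lower bounds.

For subset queries we need only one edge label that the target does not use. Without such a label, learning takes exponential time. Some assumption on the class is also necessary: for one simple FGS program, even a single pattern takes exponential time (Theorem 4). Thus the theorem of [12] does not hold for all simple programs. Its proof uses an unstated property, which we call reducibility and which holds for trees and TTSP graphs. Under that property alone we obtain the bound $O(mn)$.

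Among related works, Matsumoto et al. [10] gave the earlier quadratic bound for ordered trees, and our outer loop is that of [10,12]. Arimura et al. [2] learned unions of first-order tree patterns by simulating each subset query with several membership queries, an idea on which Section 3.2 builds. Matsumoto et al. [11] learned a single regular string pattern from one positive example and linearly many membership queries. Hirata et al. [8] studied unions of regular string patterns through prediction-preserving reductions. Shoudai et al. [13] recently treated bounded-degree graph languages in a different model, identification in the limit. Binary search is a familiar way to discard irrelevant parts of an example [5]. Our main task is to show that it has to be restarted only $O(s)$ times.

Section 2 gives the definitions, Section 3 the algorithms, and Section 4 the lower bounds. Section 5 lists the remaining problems.

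## 2 Preliminaries

### 2.1 Linear Graph Patterns

Graphs, including those substituted for variables, are finite, directed, connected and loopless, and have at least one edge. Parallel edges are allowed. Connectivity and adjacency ignore directions. Vertex labels come from a fixed finite set $\Sigma$. The *neighbors* of a vertex set are the vertices outside it that are adjacent to it.

A *pattern* is a graph in which each edge is either a *constant edge*, with a label from an alphabet $\Lambda$, or a *variable*. Variables are pairwise distinct, so we omit their names. An *example* is a pattern without variables. We write $|g|$ for the number of edges of $g$, including variables. For $c\in\Lambda$, the example $g[c]$ is obtained by labeling every variable with $c$.

It is convenient to read substitution backwards. A *piece* of $g$ is a connected subgraph $P$ with two distinct vertices, its *ports*, such that every other vertex of $P$ has all its edges in $P$. These other vertices are *inner*. *Collapsing* $P$ replaces it by a variable between its ports and gives the pattern $g/P$.

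We write $g\preceq f$, and say that $f$ *covers* $g$, if $f$ results from collapsing edge-disjoint pieces that together contain all variables of $g$. These pieces form a *decomposition*, which identifies $V(f)$ with a subset of $V(g)$. Patterns are compared up to isomorphism and up to the directions of variables, since a binding in [12] may list its two vertices in either order. We write $g\prec f$ if $g\preceq f$ and $f\not\preceq g$. Patterns that cover each other are *equivalent*.

In classes of rooted trees, the root has a reserved label, and the label of a vertex tells whether its children are ordered. One port of a piece is its top vertex. If this vertex is ordered, the edges of the piece leaving it must be consecutive, and the new variable takes their place. If the lower port is ordered, it must be a leaf of the piece. Ordered vertices occur only in trees.

Decompositions compose, so $\preceq$ is transitive. If $g\preceq f$, then $g$ contains a subdivision of $f$, and $|f|\le|g|$. A path can enter and leave a piece only at its ports. Hence:

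**(Sep)** For $X\subseteq V(f)$, two vertices of $V(f)\setminus X$ are connected in $f-X$ if and only if they are connected in $g-X$.

**Lemma 1.** *Fix a decomposition for $g\preceq f$ and a piece $P$ of $g$. In either of the following cases, $g/P\preceq f$ by a decomposition with the same set $V(f)$.*

*(a) $P$ has no inner vertex and lies in a piece of the decomposition.*

*(b) The set $I$ of inner vertices of $P$ is nonempty, connected and disjoint from $V(f)$, and either every edge of $P$ meets $I$ or $P$ consists of two variables.*

*Proof.* In case (b), $I$ consists of inner vertices of a single piece $Q$ of the decomposition. In case (a), let $Q$ be the piece containing $P$. If $P\subseteq Q$, replace $Q$ by $Q/P$. Otherwise $P$ consists of two variables and $I$ is a single vertex $w$ of degree one. Then $g/P=g-w$, and we replace $Q$ by $Q-w$. Both operations preserve the ports of $Q$ and the conventions for trees. □

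### 2.2 Graph Languages

A *class* $\mathcal C$ is a set of graphs without edge labels, such as the graphs generated by an FGS program. Let $\mathcal{GP}(\mathcal C)$ be the set of patterns whose underlying graph is in $\mathcal C$. The language $L(g)$ consists of the examples in $\mathcal{GP}(\mathcal C)$ covered by $g$. Put $L(S)=\bigcup_{g\in S}L(g)$. The statement $g/P\in\mathcal{GP}(\mathcal C)$ allows either direction for the new variable.

- $\mathcal C$ is *closed* if collapsing any piece of a pattern in $\mathcal{GP}(\mathcal C)$ gives a pattern in $\mathcal{GP}(\mathcal C)$.
- $\mathcal C$ is *$d$-reducible* if, whenever $g\prec f$ in $\mathcal{GP}(\mathcal C)$, there is a piece $P$ with $g/P\in\mathcal{GP}(\mathcal C)$ and $g/P\preceq f$ that is either one constant edge or consists of between $2$ and $d$ variables.

We allow ordered vertices only in the 2-reducible case. For running times, we assume that membership in a reducible class is decidable in polynomial time. Constants in $O(\cdot)$ depend only on $\Sigma$ and $d$.

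The proof of Lemma 6 in [12] asserts that the head of some rule can always be collapsed in the way just described. Whenever that assertion holds, the class is $d$-reducible, with $d$ the largest size of a head.

**Lemma 2.** *The classes of ordered trees, unordered trees, mixed trees and TTSP graphs are 2-reducible. The connected members of a multigraph class closed under topological minors, with arbitrary directions and vertex labels, form a closed class.*

*Proof.* The second claim holds because $g$ contains a subdivision of $g/P$.

For the first, take a decomposition for $g\prec f$. If a piece contains a constant edge, let $P$ be that edge. Otherwise some piece $Q$ consists of at least two variables. By Lemma 1, it suffices to find a two-edge piece $P\subseteq Q$ whose collapse stays in the class and whose inner vertex, if any, is inner in $Q$.

Consider trees. If an inner vertex of $Q$ has exactly one child, take its two edges. Otherwise $Q$ has an inner leaf $w$. Take the edge entering $w$ and a sibling edge in $Q$, consecutive with it if the parent is ordered. If there is no such edge, the parent of $w$ is the lower port, and we use the edge entering that port instead.

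In a TTSP graph, the terminals have reserved labels, so they are not inner vertices of $Q$. We use the following standard facts [6,16]. Such a piece is a TTSP graph between its ports. It therefore contains two edges in series or in parallel. Reducing such a pair in a TTSP graph leaves a TTSP graph. □

### 2.3 Learning Model

The target is a set $\mathcal T\subseteq\mathcal{GP}(\mathcal C)$ of $m$ patterns. As in [12], all queries and hypotheses are formed from $\mathcal{GP}(\mathcal C)$.

- A *membership query* asks whether an example is in $L(\mathcal T)$.
- A *restricted subset query* asks whether $L(S)\subseteq L(\mathcal T)$ and returns only yes or no.
- An *equivalence query* asks whether $L(S)=L(\mathcal T)$ and otherwise returns a counterexample.

Let $n$ be the largest size of a counterexample, and put $s=\min\{n,\max_{f\in\mathcal T}|f|\}$. A pattern is *valid* if a member of $\mathcal T$ covers it. The next lemma is the compactness property used in [10,12].

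**Lemma 3.** *If $g[c]\preceq f$ and $c$ does not occur in $f$, then $g\preceq f$. Hence, if some label does not occur in $\mathcal T$, then $g$ is valid if and only if $L(g)\subseteq L(\mathcal T)$.*

*Proof.* Every edge labeled $c$ lies in a piece of the decomposition, so the same decomposition works for $g$. For the second claim, apply this to a label $c$ absent from $\mathcal T$. □

## 3 Learning Finite Unions of Graph Languages

### 3.1 Learning with Restricted Subset Queries

The learner generalizes a counterexample $G$ by *steps* $g\to h$. Each step has a *key*. We will show that one invalid step rules out all later steps with the same key, and that few keys can be ruled out. The algorithm is shown in Fig. 1.

```
Algorithm LEARN_SUBSET
1. S := ∅;
2. while the equivalence query for S returns a counterexample G do
3.    add GENERALIZE(G) to S;
4. output S.

Procedure GENERALIZE(G)
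1. g := G; F := ∅;
2. loop
3.    without asking queries, build a maximal sequence
      g = g_0 → g_1 → ... → g_k of steps with keys outside F;
4.    find the largest j such that g_j is valid;
5.    g := g_j;
6.    if j = k then return g;
7.    add the key of g_j → g_{j+1} to F.
```

**Fig. 1.** Algorithm LEARN_SUBSET

Line 4 of GENERALIZE uses doubling search [4]. It queries $g_1,g_2,g_4,\dots$, capping the index at $k$, and then uses binary search between the last yes and the first no. This takes $O(\log(j+2))$ queries.

To define the steps, we use some notions from connectivity theory (cf. [15]). A *block* is a maximal 2-connected subgraph with at least three vertices. A vertex is *pinned* if it is a cut vertex or meets a constant edge. A *fragment* of a block $B$ is a nonempty set $I\subset V(B)$ that has exactly two neighbors in $B$ and does not, together with them, exhaust $V(B)$. An *end* is a minimal fragment. Ends are connected.

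There are five kinds of steps. A step is allowed only if its result lies in $\mathcal{GP}(\mathcal C)$. Keys of different kinds are different.

- **(S1)** Turn a constant edge $e$ into a variable. The key is $e$.
- **(S2)** Collapse a piece consisting of two variables. The key is its inner vertex or, if the variables are parallel, its pair of ports.
- **(S3)** For an end $I$ without pinned vertices, collapse the piece formed by the edges meeting $I$. The key is $I$.
- **(S4)** Let $u,v$ be two vertices of a block $B$ whose other vertices are unpinned. For each component of $B-\{u,v\}$, collapse the edges meeting it. Call the result $g\langle B,u,v\rangle$.

  The *type* of the pair is the multiset of labels of its unpinned members. Results for pairs of the same type differ only in the number of variables between $u$ and $v$. We allow only pairs that maximize this number within their type. Thus an allowed result is covered by every result of that type. The key consists of the block of $G$ containing $V(B)$, the set of pinned vertices of $B$, and the type.
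- **(S5)** Collapse a piece $P$ with ports $u,v$ that consists of between $2$ and $d$ variables. The key consists of $u$, $v$ and the isomorphism type of $(P,u,v)$.

We use (S1)–(S2) for 2-reducible classes, (S1)–(S4) for closed classes, and (S1) and (S5) for general $d$-reducible classes. All steps from a pattern can be listed in polynomial time.

A *chain* is a sequence of consecutive steps starting at $G$. Each step decreases the number of edges plus the number of constant edges, so a chain has fewer than $2|G|$ steps. For patterns on a chain, we always use the decompositions induced by its steps.

Suppose that $g$ precedes $g'$ on a chain. A block $B'$ of $g'$ has a subdivision in a unique block $B$ of $g$. By (Sep), no vertex of $g'$ separates two vertices of $V(B)\cap V(g')$, and cut vertices of $g'$ are cut vertices of $g$. Hence:

**(Blk)** $V(B')=V(B)\cap V(g')$, and every vertex pinned in $g'$ is pinned in $g$.

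In particular, the key in (S4) is well defined. We first prove two structural lemmas.

**Lemma 4.** *(a) Let $I$ be a connected vertex set with $|I|\ge2$ and exactly two neighbors $u,v$. Suppose that every nonempty proper subset of $I$ has at least three neighbors. Then the graph induced by $I\cup\{u,v\}$, with an edge $uv$ added, is 3-connected.*

*(b) A fragment of a block that meets an end of that block contains it.*

*Proof.* (a) Suppose that deleting a set $X$ of at most two vertices disconnects the graph. As $u$ and $v$ are adjacent, some component lies in $I$. Its neighbors lie in $X$, so it equals $I$ and $X=\{u,v\}$. Then it is the only component, a contradiction.

(b) Let $I$ be an end of $B$ with neighbors $u,v$. Suppose that a fragment $J$ with neighbors $t,t'$ meets $I$ but does not contain it. Then $|I|\ge2$, and (a) applies within $B$. Since $I$ is connected, we may assume $t\in I$.

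By 2-connectivity, $t$ has a neighbor in $B$ outside $J\cup\{t'\}$. This neighbor lies in $I\cup\{u,v\}$. So $\{t,t'\}$ separates two vertices of $I\cup\{u,v\}$ in $B$.

If $t'\in I\cup\{u,v\}$, part (a) gives a path between them that avoids $t,t'$. The added edge can be replaced by a $u$–$v$ path through the rest of $B$. If $t'\notin I\cup\{u,v\}$, we obtain such a path because a 3-connected graph stays connected after deleting $t$ and the added edge. Both cases are contradictory. □

**Lemma 5.** *Fix a decomposition for $g\preceq g'$, where there are no ordered vertices. Let $P$ and $P'$ be pieces of $g$ and $g'$ with the same ports $u,v$, isomorphic by a map fixing $u$ and $v$. Then $g/P\preceq g'/P'$.*

*Proof.* A *branch* is an edge joining $u$ and $v$, or the subgraph formed by the edges meeting one component of the graph minus $\{u,v\}$. Every piece with ports $u,v$ is a union of branches. For branches, write $A\le A'$ if $A\preceq A'$ by a decomposition fixing whichever of $u,v$ they contain.

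We first define an injection $\beta$ from the branches of $g'$ to those of $g$ with $\beta(A')\le A'$.

- A constant edge joining $u,v$ is mapped to itself.
- A variable joining $u,v$ is mapped to a branch of its piece that contains both $u$ and $v$.
- If $A'$ comes from a component $K$, map it to the branch $A$ containing $K$, which exists by (Sep). From the pieces of the variables of $A'$, delete the branches of $g$ that contain no vertex of $K$. These hang at $u$ alone or at $v$ alone. What remains is a decomposition for $A\le A'$.

The map is injective because $\beta(A')$ uses only edges that the decomposition assigns to $A'$.

Let $\varphi$ be the bijection from the branches of $P$ to those of $P'$ given by the isomorphism. For a branch $A'$ outside $P'$, start with $\beta(A')$ and apply $\beta\varphi$ as long as the current branch lies in $P$. Both maps are injective, and $A'$ is not in the image of $\varphi$. So these sequences neither cycle nor merge. They end at distinct branches $\gamma(A')$ outside $P$, with $\gamma(A')\le A'$.

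The remaining branches of $g/P$, including its new variable, form a piece with ports $u,v$. Collapse this piece to the new variable of $g'/P'$. □

The next three lemmas give the properties of steps that the algorithm needs.

**Lemma 6.** *If $g\prec f$ in $\mathcal{GP}(\mathcal C)$, there is a step $g\to h$ with $h\preceq f$.*

*Proof.* For reducible classes this is the definition. Let $\mathcal C$ be closed, and fix a decomposition. If a piece contains a constant edge, use (S1). Otherwise some piece $Q$ consists of at least two variables. If $Q$ has parallel edges or an inner vertex of degree at most two, use (S2) and Lemma 1.

Otherwise $Q$ has inner vertices, each with at least three neighbors. Choose a minimal nonempty set $I$ of inner vertices with at most two neighbors. It is connected and $|I|\ge2$. It has exactly two neighbors $u,v$, since otherwise any one vertex could be removed from it.

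By Lemma 4(a), $I\cup\{u,v\}$ induces a 2-connected graph. This graph lies in a block $B$, and the vertices of $I$ are unpinned. If $B$ has further vertices, then $I$ is an end, and we use (S3) and Lemma 1. If not, Lemma 1 gives $g\langle B,u,v\rangle\preceq f$. An allowed step (S4) of the same type then gives $h\preceq g\langle B,u,v\rangle$. □

**Lemma 7.** *Let $g$ precede or equal $g'$ on a chain. If steps $g\to h$ and $g'\to h'$ have the same key, then $h\preceq h'$.*

*Proof.* For (S1), the edge lies in a piece of the decomposition for $g\preceq h'$, so Lemma 1(a) applies. For (S2) with an inner vertex, and for (S3), the vertices in the key are absent from $h'$, so Lemma 1(b) applies. For parallel variables and for (S5), use Lemma 5.

For (S4), let $B$ be the block used in $g$, and let $h'=g'\langle B',u',v'\rangle$. Equality of the keys and (Blk) give $V(B')=V(B)\cap V(g')$. They also show that $u',v'$ is a pair for $B$ of the type used for $h$. Hence $h\preceq g\langle B,u',v'\rangle$. No vertex of $B-\{u',v'\}$ belongs to $h'$. Applying Lemma 1(b) to each of its components gives $g\langle B,u',v'\rangle\preceq h'$. □

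**Lemma 8.** *Consider a chain from $G$ to $f$. Call a key blocked if it belongs to a step $g\to h$ with $g$ on the chain and $h\not\preceq f$. There are $O(|f|)$ blocked keys of kinds (S1)–(S4), and $O(|G|)$ of kind (S5).*

*Proof.* Note that $f$ has at most $|f|+1$ vertices.

*(S1), (S2).* By Lemma 1, a blocked edge is a constant edge of $f$, and a blocked vertex is a vertex of $f$. Two parallel variables whose collapse is not covered by $f$ lie in different pieces. Their endpoints are then the ports of both pieces, and so are adjacent in $f$.

*(S3).* By Lemma 1, a blocked end contains a vertex $w$ of $f$. It suffices to show that only one key of this kind contains $w$.

Suppose that $w$ lies in an unpinned end $I$ of a block $B$ of $g$, and in an end $I'$ of a block $B'$ of the same or a later pattern $g'$. Since $w$ is unpinned, (Blk) gives $V(B')=V(B)\cap V(g')$. Every component of $B-V(B')$ consists of inner vertices of one piece, and so is a fragment of $B$. It does not contain $w$, so it misses $I$ by Lemma 4(b). Thus $I\subseteq V(B')$.

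Delete from $B$ the two neighbors of $I'$ in $B'$, and let $J$ be the component containing $w$. By (Sep), $J\cap V(B')=I'$, so $J$ is a fragment. Lemma 4(b) gives $I\subseteq J$, and hence $I\subseteq I'$.

Each of the two neighbors of $I$ in $B$ gives at most one neighbor of $I$ in $B'$. Indeed, it either belongs to $B'$ or lies in a component of $B-V(B')$ with two neighbors, one of them in $I$. Every neighbor of $I$ in $B'$ arises in this way. So $I$ is a fragment of $B'$, and minimality gives $I=I'$.

*(S4).* By Lemma 1, the block of a step with $h\not\preceq f$ contains an unpinned vertex $w\in V(f)$. By (Blk), all blocks on the chain in which $w$ is unpinned come from one block of $G$. So at most $|f|+1$ blocks of $G$ occur in blocked keys. For each of them, the pinned set only shrinks along the chain, and takes at most three values of size at most two. Each value allows at most $|\Sigma|^2$ types.

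*(S5).* We count all keys. Call a path *short* if it has at most $d$ edges and its interior vertices have degree at most $d$. The ports in a key are joined by a short path. Every edge lies on $O(1)$ short paths, so $G$ has $O(|G|)$ of them. A short path created by a collapse either uses the new variable or passes through a port whose degree is now at most $d$. Thus each step creates $O(1)$ short paths. There are therefore $O(|G|)$ pairs of ports, each with $O(1)$ isomorphism types. □

Put $q=s\log(2n/s)$ if $\mathcal C$ is closed or 2-reducible, and $q=n$ for other $d$-reducible classes.

**Lemma 9.** *Given a valid example $G$ with $|G|\le n$, GENERALIZE returns a pattern that covers $G$ and is equivalent to a member of $\mathcal T$. It takes polynomial time and asks $O(q)$ questions about validity.*

*Proof.* The steps accepted in line 5 form one chain from $G$. Each key in $F$ belongs to a step from this chain with an invalid result. The last pattern $g$ of the chain is valid, so each such key is blocked. Lemma 8 shows that the procedure terminates.

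Let $g\preceq f\in\mathcal T$ at termination. If $g\prec f$, Lemma 6 gives a step $g\to h'$ with $h'\preceq f$. Its key is in $F$, because the last sequence in line 3 was maximal. By Lemma 7, an invalid pattern $h$ satisfies $h\preceq h'\preceq f$, a contradiction. So $g$ is equivalent to $f$, and $|g|\le s$.

By Lemma 8, the number $\rho=|F|+1$ of rounds is $O(s)$, or $O(n)$ in the general $d$-reducible case. The values of $j$ sum to less than $2n$. By concavity, the number of queries is $O(\rho\log(2+2n/\rho))$. This function increases with $\rho$, which gives $O(q)$. □

**Theorem 1.** *Suppose that some edge label, unknown to the learner, does not occur in $\mathcal T$. If $\mathcal C$ is closed or 2-reducible, LEARN_SUBSET exactly identifies $\mathcal T$ in polynomial time with at most $m+1$ equivalence queries and*
$$O\bigl(ms\log(2n/s)\bigr)$$
*restricted subset queries. If $\mathcal C$ is $d$-reducible, the same holds with $O(mn)$ restricted subset queries.*

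*Proof.* By Lemma 3, one restricted subset query decides validity. All members of $S$ are valid, so every counterexample is valid and is not covered by $S$. By Lemma 9, each round adds a pattern equivalent to a new member of $\mathcal T$, using $O(q)$ queries. There are at most $m$ such rounds. □

Lemma 2 now gives the following.

**Corollary 1.** *The bound $O(ms\log(2n/s))$ holds for ordered, unordered and mixed trees, TTSP graphs, planar graphs, graphs of bounded genus, graphs of bounded treewidth, and the class of all connected graphs.*

### 3.2 Learning with Membership Queries

Let $\Lambda$ be infinite, say $\Lambda=\mathbb N$. A label is *used* once it has occurred in a counterexample or has been chosen for a test. We order used labels by first use, breaking ties arbitrarily.

To *test* $g$, choose an unused label $c$ and ask the membership query $g[c]$. A valid pattern always passes. An invalid pattern may also pass, because the target may contain $c$. We call such a test an *error*.

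**Lemma 10.** *Let an invalid pattern $g$ be tested with $c$. If a valid pattern $h$ covers $g[c]$, then $c$ is the newest label of $h$. Consequently, at most $m$ errors occur in the whole run.*

*Proof.* By Lemma 3, $h$ contains $c$. All its other labels occur in $g$ and were used earlier. Distinct errors therefore correspond to distinct members of $\mathcal T$. □

For a valid example $G$, the procedure INSERT$(G)$ runs GENERALIZE$(G)$ and answers its queries by tests. After each query, it also retests the last pattern that received a yes, initially $G$. Such rechecking is standard in searching with errors [7]. When a pattern $g$ is returned, INSERT tests it twice more and stores the two examples as the *witnesses* of $g$. If any of these additional tests fails, INSERT starts a new attempt from $G$. Otherwise it appends $g$ to the list $S$.

**Lemma 11.** *An attempt containing $e$ errors uses $O(q+e)$ tests and is abandoned only if $e\ge1$. The inserted pattern covers $G$. If it is valid, it is equivalent to a member of $\mathcal T$.*

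*Proof.* Each pattern accepted by GENERALIZE covers all patterns accepted before it. Until an invalid pattern is accepted, the attempt follows the run in Lemma 9. Afterwards the last accepted pattern is always invalid, so each retest either is an error or ends the attempt. In particular, a valid output comes from a run with correct answers. □

An invalid member of $S$ may cost an extra equivalence query. The algorithm in Fig. 2 recovers this cost, because the two witnesses of such a member lead to two further target patterns.

```
Algorithm LEARN_MEMBER
1. S := empty list;
2. while the equivalence query for S returns a counterexample G do
3.    if the membership query for G returns yes then
4.       INSERT(G), and let h be the inserted pattern;
5.       if the newest label of h is the test label of a witness
         of some g in S then
6.          test g; if it passes, replace that witness by the new example;
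7.          if it fails, remove g and INSERT its other witness;
      else
8.       test the members of S from oldest to newest, repeating the
         pass if necessary, until some member g fails;
9.       remove g and INSERT both its witnesses;
10. output S.
```

**Fig. 2.** Algorithm LEARN_MEMBER

**Theorem 2.** *Let $\Lambda$ be infinite and let $\mathcal C$ be closed or $d$-reducible. LEARN_MEMBER exactly identifies $\mathcal T$ in polynomial time with at most $m+1$ equivalence queries and $O(mq+m^2)$ membership queries. The number of membership queries becomes $O(mq)$*

*(a) in expectation, if test labels are chosen at random as described below, with all other guarantees unchanged;*

*(b) deterministically, given a procedure that decides whether a pattern covers an example.*

*Proof.* We show that the following invariant holds at every equivalence query.

> No witness of an invalid member of $S$ is covered by a valid member of $S$.

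By Lemma 10, a newly created witness satisfies it. By the same lemma, the pattern inserted in line 4 can violate it only at the witness found in line 5. That witness is discarded in line 6 or 7.

Lines 7 and 9 insert witnesses $g[c]$ of an invalid pattern. If the resulting pattern is valid, its newest label is $c$. It therefore covers no other witness of an invalid pattern, including the second witness in line 9. This proves the invariant. It also shows that no argument of INSERT is covered by a valid member of $S$ at the time of the call.

Valid members are never removed. By Lemma 11, they are thus equivalent to distinct members of $\mathcal T$. Each insertion of an invalid pattern contains an error. Hence there are at most $2m$ insertions and $3m$ attempts. Their arguments have at most $n$ edges, so together they use $O(mq)$ tests.

After a negative counterexample, $S$ has an invalid member. Line 8 therefore terminates by Lemma 10. Every round of the main loop increases $|S|$ by exactly one, so the algorithm halts. At that point all members are valid by Lemma 3, and $|S|\le m$. Thus there are at most $m+1$ equivalence queries.

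It remains to count the tests in line 8. Charge a pass that contains an error to that error. A pass without errors stops at the oldest invalid member, which is then removed. Charge it to an error made while inserting that member. Each error is charged at most once.

If the charged error is the $t$-th test of the run, every member examined in the pass has been tested by time $t$. So the pass uses at most $\min\{t,2m\}$ tests. The total is $O(m^2)$.

For (a), choose the label of the $t$-th test uniformly among the first $t^3$ unused labels. A label that causes an error is the only unused label of some target pattern. So the conditional probability of an error is at most $m/t^3$. The expected cost of line 8 is at most $\sum_t t\cdot m/t^3=O(m)$.

For (b), replace line 8 by choosing a member that covers the negative counterexample. Such a member is invalid. □

The procedure in (b) always exists if running time is ignored. For TTSP graphs, for instance, a polynomial-time procedure is given in [14].

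## 4 Hardness Results

We write a directed path as the word of its edge labels and variables. We say that $\mathcal C$ *contains paths* if it contains directed paths of all lengths, with fixed labels on their first, interior and last vertices. All classes in Corollary 1 contain paths. The adversary in part (a) below follows the method of Maass and Turán [9] and Auer and Long [3].

**Theorem 3.** *Let $\Lambda$ be infinite and let $\mathcal C$ contain paths.*

*(a) Let $4\le s\le n$. Every deterministic learner for unions of $m$ patterns of size at most $s$ can be forced to ask $\Omega(ms\log(2n/s))$ queries while receiving only counterexamples of size at most $n$. This holds even with arbitrary yes/no queries and equivalence queries with arbitrary hypotheses.*

*(b) Every deterministic learner for all finite unions that uses the queries of Section 2.3 asks at least $m+1$ equivalence queries on some target with at most $m$ patterns.*

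*Proof.* (a) Put $k=\lfloor(s-1)/3\rfloor$ and $\ell=\lfloor\log_2((n-k-1)/k)\rfloor$. Since $(n-k-1)/k\ge\max\{2,n/s\}$, the number $D=mk\ell$ is $\Omega(ms\log(2n/s))$.

For $j\le m$ and $i\le k$, take disjoint label sets $A_{ji}$, each identified with $\{0,1\}^\ell$. Take one further label $\#$. Consider targets consisting of the patterns
$$x_0\,a_{j1}\,x_1\cdots a_{jk}\,x_k\qquad(1\le j\le m),$$
where $a_{ji}\in A_{ji}$. These targets correspond to the vectors in $\{0,1\}^D$.

Each coordinate is read by one example. For bit $b$ of $a_{ji}$, use $\#w_1\#\cdots\#w_k\#$. Here $w_i$ lists the labels in $A_{ji}$ whose bit $b$ is 1, and every other $w_{i'}$ lists all of $A_{ji'}$. This example has at most $n$ edges and is positive exactly when the bit is 1.

The adversary keeps a set $Z$ of consistent vectors. The binary entropy of $1/4$ is less than $0.82$. By subadditivity of entropy, while $|Z|>2^{0.82D}$, some coordinate takes each value on at least a quarter of $Z$.

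The adversary answers an equivalence query with the example for that coordinate, and keeps the vectors that disagree with the hypothesis on it. It answers a yes/no query by majority. Each answer keeps at least a quarter of $Z$, so at least $0.09D$ queries are needed.

(b) The adversary keeps a finite set $T$ of one-edge examples, initially empty, and answers according to $T$. If one of the first $m$ equivalence queries is correct for $T$, it adds an example with a label not seen before and returns that example.

Such an addition preserves all earlier answers, because a pattern with a variable has an infinite language. One more addition is always possible, so the learner cannot halt before its $(m+1)$-st equivalence query. At that time $|T|\le m$. □

We turn to the assumptions of Theorem 1. The next lemma extends a counting argument of Angluin [1] to equivalence queries that return counterexamples.

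**Lemma 12.** *Suppose that there are targets with languages $L_0\cup R_z$ for $z\in\{0,1\}^k$, where the $R_z$ are nonempty and disjoint from each other and from $L_0$. Let $K\subseteq L_0$ consist of $2^k$ examples of size at most $n$. Suppose that every pattern covering two members of $K$ also covers an example of size at most $n$ outside $L_0$.*

*Then counterexamples of size at most $n$ force every deterministic learner to ask at least $2^k-1$ queries or to use a hypothesis with at least $2^k$ patterns.*

*Proof.* Answer as if the target language were $L_0$. A hypothesis with fewer than $2^k$ patterns either misses a member of $K$ or has a pattern covering two of them. In both cases there is a counterexample of size at most $n$.

A yes or a positive counterexample is consistent with every $z$. Any other answer is justified by one example outside $L_0$, which lies in at most one $R_z$. So each query excludes at most one target. □

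**Theorem 4.** *In each of the following cases, there is no deterministic polynomial-time learner using equivalence, membership and restricted subset queries.*

*(a) The class consists of ordered trees, unordered trees or TTSP graphs, and $\Lambda$ is any fixed finite alphabet with at least three labels.*

*(b) The class is generated by a certain fixed simple FGS program, $\Lambda$ is infinite, and the target is a single pattern.*

*Proof.* (a) Let $0,1,\#\in\Lambda$. Define four *cells*
$$A=0010,\qquad B=0100,\qquad C_0=0000,\qquad C_1=0110.$$
The *frame* is the pattern $\#x_1\#\cdots\#x_{k^2}\#$, with its variables divided into $k$ consecutive groups of $k$. A word is *legal* if it results from filling each group with only $A$'s, only $B$'s, or only cells from $\{C_0,C_1\}$. We call a group of the last kind a $C$-group. Let $K$ be the set of the $2^k$ legal words without $C$-groups.

Let $H$ contain every pattern obtained from the frame by one of the following replacements:

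- one variable by a path of five variables;
- one variable by a nonempty word of length at most four that is not a cell;
- two consecutive variables of a group by two cells that cannot be consecutive in a legal group.

These patterns cover every illegal word covered by the frame. They cover no legal word, since its $k^2+1$ symbols $\#$ must align with those of the frame.

Add to $H$ patterns that cover exactly the examples that are not directed paths. For trees, take two variables leaving one vertex, optionally preceded by a variable. For TTSP graphs, take two parallel variables, optionally preceded and optionally followed by a variable. Put $L_0=L(H)\cup K$.

Obtain $f_z$ from the frame by replacing the $i$-th variable of each group by $x\,z_i\,y$, with new variables $x,y$. Among the cells, $x\,z_i\,y$ covers exactly $A$, $B$ and $C_{z_i}$. Hence $L(H\cup\{f_z\})=L_0\cup R_z$, where $R_z$ consists of the legal words that have a $C$-group and whose $C$-groups all spell $z$. These targets have total size $O(k^4)$.

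Let $g$ cover two members of $K$. It is a path of size at most $n=5k^2+1$. If it has fewer than $k^2+1$ constant symbols $\#$, then $g[0]\notin L_0$.

Otherwise these symbols align with those of both words. In a group where the words differ, each part of $g$ between consecutive symbols $\#$ covers both $A$ and $B$. If this part has no constant $1$, it covers $C_0$. If it has one, each side of the $1$ covers both $0$ and $00$. The part is then $x1y$, which covers $C_1$. Thus $g$ covers a legal word with a $C$-group, and this word is outside $L_0$. Lemma 12 applies.

(b) Let $\mathcal C$ consist of the directed paths whose *vertex* labels spell
$$\mathtt s\,w_1\cdots w_k\,\mathtt b\,\mathtt e^k\,\mathtt t\qquad(k\ge1),$$
where either all $w_i\in\{0,1\}$ (*short* paths) or all $w_i\in\{01,10\}$ (*long* paths).

Each kind is generated by productions $X\to w\,\mathtt b\,\mathtt e$ and $X\to wX\mathtt e$. A production becomes a simple FGS rule whose head is a path of variables from $\mathtt s$ to $\mathtt t$, with the terminal symbols on its interior vertices. The variable at the position of $X$ calls the predicate for $X$. Every other variable calls a predicate that generates only a single edge. Two further rules take the union of the two kinds.

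Fix $k$ and $a\in\Lambda$. Let $f_z$ be the short path with $w_1\cdots w_k=z$, with variables before $\mathtt b$ and with label $a$ on all edges after $\mathtt b$. Its constant edges force every example in its language to have the same $k$.

Therefore $L(f_z)=L_0\cup R_z$. Here $L_0$ consists of all long paths with this $k$ and these final labels, and $R_z$ consists of the corresponding short paths spelling $z$.

Let $K$ consist of the $2^k$ members of $L_0$ with all edges labeled $a$. A pattern $g$ that covers two of them has fewer edges than they do, because their vertex labels differ. So $g[a]\notin L_0$, and Lemma 12 applies with $n=3k+2$. □

Part (b) contradicts Theorem 1 of [12] in its stated generality. It does not affect the results of that paper on trees and TTSP graphs.

## 5 Conclusion

We have determined, up to a constant factor, the number of queries needed to learn finite unions of linear patterns on trees, TTSP graphs and planar graphs. Table 1 summarizes the results.

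**Table 1.** Numbers of restricted subset queries, with $m+1$ equivalence queries

| Graph class | Okada et al. [12] | This paper |
|---|---|---|
| Ordered, unordered and mixed trees; TTSP graphs | $O(mn^2)$ | $\Theta(ms\log(2n/s))$ |
| Planar graphs | open | $\Theta(ms\log(2n/s))$ |
| Any closed class | not treated | $O(ms\log(2n/s))$ |
| Any $d$-reducible class | $O(mn^2)$ stated for simple programs | $O(mn)$ |
| Arbitrary simple FGS programs | $O(mn^2)$ stated | no polynomial-time learner in general |

By Theorem 2, the upper bounds also hold in expectation for membership queries over an infinite alphabet. We do not know whether the term $m^2$ can be removed deterministically without a matching procedure, or whether $O(ms\log(2n/s))$ queries suffice for every $d$-reducible class. Patterns with repeated variables are not covered by our method.
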